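# The price of variable selection in relative error prediction

Claude

*Autonomous unpublished manuscript*

*Keywords:* Adaptive Lasso; Leverage; Minimax lower bound; Relative error; Risk inflation

## Abstract

In multiplicative regression, the adaptive Lasso based on product relative errors has the oracle property under suitable conditions. This paper determines how far every procedure must fall short of the oracle when predictions are scored by the product relative error itself. Suppose that at most $s$ of $p$ coefficients are nonzero, and that the $n$ errors are i.i.d. with $E\varepsilon=E\varepsilon^{-1}$ and bounded moments of orders $\pm q$, $q\ge2$. The design is fixed, contains an intercept and has leverages at most a constant $h$. Put $r=\min(p,\lfloor nh\rfloor)$ and $Q=q\{\lfloor 1/h\rfloor+(1/h-\lfloor1/h\rfloor)^{1/2}\}$. For large $r/s$, the minimax excess prediction error at the worst such design is $(s/n)(r/s)^{1/(Q+1)}$, up to logarithms of $n$ and $p$. Among estimators that select at most $s$ variables it is $(s/n)(r/s)^{1/Q}$, again up to logarithms. Thus an unknown model has a polynomial cost, and a sparse answer has a second one. Two examples show that the relative error adaptive Lasso, for every value of its regularization parameter, and relative error best subset selection can miss the attainable rates by a power of $n$.

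## 1. Introduction

Let positive responses follow the multiplicative model

$$Y_i=\exp(X_i^\top\boldsymbol\beta)\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which at most $s$ of the $p$ coefficients differ from zero. Chen et al. (2010, 2016) proposed fitting (1) by relative errors. The least product relative error (LPRE) criterion of the second paper charges $(Y-\hat Y)^2/(Y\hat Y)$ for predicting $Y$ by $\hat Y$. Hao et al. (2016) combined it with the adaptive Lasso of Zou (2006). They obtained the oracle property for $p^4/n\to0$ and $s=O(n^{1/6})$, under moment conditions and conditions involving the smallest nonzero coefficient. They also compared methods by the product relative error of their forecasts, and suggested that their approach may predict better than its competitors. For other penalized relative error methods, see Xia et al. (2016) and Chen et al. (2024).

The natural strengthening of the oracle property is a bound on the prediction error that holds for all sparse $\boldsymbol\beta$. For squared loss and Gaussian errors such bounds are classical. On every design, not knowing the model inflates the oracle rate $s/n$ by a factor of order at most $\log p$, and an $s$-sparse estimator achieves this; see Foster and George (1994), Rigollet and Tsybakov (2011) and Verzelen (2012). Song and Cheng (2018) showed that in sparse Gaussian problems rate optimality is even compatible with a vanishing false discovery rate.

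For non-Gaussian errors, the closest results concern the sequence model under squared loss; see Averkamp and Houdré (2003), Donoho and Jin (2006) and Comminges et al. (2021). In the last of these papers the inflation is logarithmic for exponential tails and polynomial for polynomial tails, and the authors ask what happens between the sequence model and well-spread designs. In our setting $\log\varepsilon$ has exponential tails, so this literature suggests a logarithmic inflation. We know of no earlier minimax analysis of variable selection under the product relative error.

We show that a logarithmic oracle inequality is impossible for this loss, and we find the exponents that replace it. First, the inflation is polynomial, with an exponent that is an explicit function of the number of moments and the bound on the leverages. Second, sparse estimators have a strictly larger exponent, although the model is sparse and correctly specified. This cannot happen under squared loss, where projection onto the parameter set costs only a constant factor. With four moments and no restriction on leverage, the exponents are $1/5$ and $1/4$. Third, the adaptive Lasso and best subset versions of LPRE do not attain the optimal rates in general.

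Section 2 states the lower and upper bounds, and Section 3 constructs the estimators. Section 4 gives the two examples, and Section 5 discusses what remains open. The Appendix contains the proofs.

## 2. Methodology and main results

The $n\times p$ matrix $X$ with rows $X_i^\top$ is deterministic, $n\ge3$ and $1\le s\le p$. Write

$$y_i=\log Y_i,\quad \eta_i=\log\varepsilon_i,\quad \mu_i=E\eta_i,\quad f=X\boldsymbol\beta,\quad \mathcal B_s=\{\boldsymbol\beta:\|\boldsymbol\beta\|_0\le s\},$$

where $\|\cdot\|_0$ counts nonzero entries. The Euclidean norm is $\|\cdot\|$. Fix $q\ge2$ and $M>1$. The errors are independent and satisfy

(C1) $E(\varepsilon_i-1/\varepsilon_i)=0$;

(C2) $E\max(\varepsilon_i,1/\varepsilon_i)^q\le M$.

Condition (C1) is the identification condition of LPRE. Let $\mathcal E$ be the set of laws satisfying (C1) and (C2).

A predictor is any $\mathbb R^n$-valued statistic $\hat f$, possibly randomized. It forecasts a new, independent response $Y_i'$ at $X_i$ by $\hat Y_i=\exp(\hat f_i)$. Put $\rho(u)=\cosh u-1$. By (C1),

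$$E\left\{\frac{(Y_i'-\hat Y_i)^2}{Y_i'\hat Y_i}\,\Big|\,\hat f\right\}=2(E\varepsilon_i-1)+2(E\varepsilon_i)\,\rho(\hat f_i-f_i).$$

The first term is the error of the true model, and $1\le E\varepsilon_i\le M$. Hence the average excess prediction error is, up to constant factors, $L(\hat f,f)/n$, where

$$L(\hat f,f)=\sum_{i=1}^n\rho(\hat f_i-f_i).$$

Let $R_X(\hat f)$ be the supremum of $EL(\hat f,X\boldsymbol\beta)$ over $\boldsymbol\beta\in\mathcal B_s$ and over i.i.d. errors with law in $\mathcal E$.

For $0<h\le1$, let $\mathcal D(h)$ be the set of $n\times p$ designs whose column space contains the constant vector and whose hat matrix has diagonal entries at most $h$. Write $1/h=k+\theta$, with $k$ an integer and $0\le\theta<1$, and define

$$r=\min(p,\lfloor nh\rfloor),\qquad \kappa(h)=k+\sqrt\theta. \tag{2}$$

Every design in $\mathcal D(h)$ has rank at most $r$.

**Theorem 1** (*Lower Bounds*). *Fix $h\in(0,1]$ and let $Q=q\kappa(h)$. There are constants $c,C>0$, depending only on $(q,M,h)$, such that whenever $r\ge Cs$ some $X\in\mathcal D(h)$ has the following properties.*

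(a) *Arbitrary Predictors: every $\hat f$ satisfies $R_X(\hat f)\ge cs(r/s)^{1/(Q+1)}$.*

(b) *Small Models: let $s\le m\le r/C$. If $E\|\hat{\boldsymbol\beta}\|_0\le m$ for all $\boldsymbol\beta\in\mathcal B_s$ and all laws in $\mathcal E$, then $R_X(X\hat{\boldsymbol\beta})\ge cs(r/m)^{1/Q}$.*

(c) *No False Selections: suppose that for all such $\boldsymbol\beta$ and laws, with probability at least $1/2$, $\hat{\boldsymbol\beta}$ selects no variable with zero coefficient, the intercept excepted. Then $R_X(X\hat{\boldsymbol\beta})\ge cs\,r^{1/Q}$.*

**Remark.** The theorem allows $p$ to grow arbitrarily slowly with $n$. Nor does the effect depend on ignorance of the error law. If $\eta$ has the single known density proportional to $\exp(-q'|\eta|)$, the same proof gives the three bounds with $q'$ in place of $q$.

The upper bounds use a linear smoother with small weights.

(C3) There are a known $n\times n$ matrix $W$ and numbers $\kappa\ge1$, $B\ge1$ and $r\ge s$ such that $WX=X$, $W\mu=\mu$ and

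$$\max_{i,j}|W_{ij}|\le\frac1\kappa,\qquad \max_i\sum_jW_{ij}^2\le\frac B\kappa,\qquad \sum_{i,j}W_{ij}^2\le Br.$$

When $s\le n$, the identity matrix satisfies (C3) with $\kappa=B=1$ and $r=n$. This covers every design, and errors with different laws. For identically distributed errors, better weights exist.

**Lemma 1.** *Let the errors be i.i.d., let $X\in\mathcal D(h)$, and let $r\ge s$ be given by* (2)*. The hat matrix satisfies* (C3) *with $\kappa=1/h$ and $B=1$. Moreover, some $W$ depending only on $X$ and $h$ satisfies* (C3) *with $\kappa=\kappa(h)$ and with $B$ depending only on $h$.*

Put $\ell=(\log n)^2\log(np)$.

**Theorem 2** (*Upper Bounds*). *Let the errors be independent, assume* (C1)–(C3)*, and let $Q=q\kappa$. The randomized procedures of Section 3 satisfy the following for all $\boldsymbol\beta\in\mathcal B_s$, with $C$ depending only on $(q,M,B)$.*

(a) *Unrestricted Prediction: $EL(\hat f,f)\le C\ell\,s(r/s)^{1/(Q+1)}$.*

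(b) *Sparse Estimation: $\|\hat{\boldsymbol\beta}\|_0\le s$ always, and $EL(X\hat{\boldsymbol\beta},f)\le C\ell\,s(r/s)^{1/Q}$.*

No eigenvalue condition on $X$ and no bound on the coefficients is needed. Theorems 1 and 2 and Lemma 1 together give the main result.

**Corollary 1** (*Minimax Exponents*). *Fix $h\in(0,1]$, let $Q=q\kappa(h)$ and let $r$ be as in* (2)*. There are $c,C>0$ depending only on $(q,M,h)$ such that, for $r\ge Cs$,*

$$c\Big(\frac rs\Big)^{1/(Q+1)}\le\sup_{X\in\mathcal D(h)}\ \inf_{\hat f}\ \frac{R_X(\hat f)}s\le C\ell\Big(\frac rs\Big)^{1/(Q+1)},$$

$$c\Big(\frac rs\Big)^{1/Q}\le\sup_{X\in\mathcal D(h)}\ \inf_{\|\hat{\boldsymbol\beta}\|_0\le s}\frac{R_X(X\hat{\boldsymbol\beta})}s\le C\ell\Big(\frac rs\Big)^{1/Q}.$$

The exponents are therefore exact whenever $r/s$ is at least a positive power of $n$ and $p$ is at most a power of $n$. They measure the cost of selection. Indeed, if the support is known, Theorem 2 applies to its $s$ columns with $W$ the projection onto these columns and the constant. Then $\kappa=B=1$ and $r=s+1$, and the risk is at most $C\ell s$.

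The gap between the two exponents comes from sparsity. When $1/h$ is an integer, the design in Theorem 1 is a one-way layout. By convexity, averaging $\hat f$ within its cells gives a fit of the form $X\hat{\boldsymbol\beta}$ that attains the smaller exponent. Such a fit must use many irrelevant variables. If its risk is at most $As(r/s)^{1/(Q+1)}$ with $A\ge1$, then Theorem 1(b) shows that any bound $m\ge s$ on its expected model size satisfies

$$m\ge cA^{-Q}s(r/s)^{1/(Q+1)}.$$

## 3. Construction of the estimators

### 3.1. The algorithm

Let $\mathcal F=\{X\boldsymbol\beta:\boldsymbol\beta\in\mathcal B_s\}$, let $\psi(u)=\max\{-1,\min(u,1)\}$, and define the bounded relative error

$$d(u,v)=\tanh^2\frac{u-v}2=\Big(\frac{e^u-e^v}{e^u+e^v}\Big)^2.$$

Enumerate the elements of $\mathcal F$ that have rational coefficients. An *approximate optimizer* of a criterion is the first of them whose value differs from the optimum over $\mathcal F$ by less than 1. The criteria below are continuous, so this choice exists and is measurable.

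*Step 1:* For $I\subset\{1,\dots,n\}$ and $u,v\in\mathcal F$, let

$$S_I(u,v)=\sum_{i\in I}\psi\left[\frac{\cosh(y_i-v_i)-\cosh(y_i-u_i)}{M\{1+\cosh(u_i-v_i)\}}\right].$$

Let $\tilde f^I$ be an approximate maximizer of $u\mapsto\inf_{v\in\mathcal F}S_I(u,v)$.

*Step 2:* Independently of the data and of each other, draw sets $I_1,I_2,\dots$, including each index independently with probability $\alpha=1/(2B\log^2n)$. For row $i$, let $b(i)$ be the first $b$ such that

$$\sum_{j\in I_b}W_{ij}^2\le(\log n)^{-2}.$$

Define the pilot by $\tilde f_i=\tilde f_i^{I_{b(i)}}$.

*Step 3:* Put $z=Wy$. Given $T>1$, let $\hat f_i$ be the point of $[z_i-\log T,\ z_i+\log T]$ nearest to $\tilde f_i$. This is the predictor of Theorem 2(a).

*Step 4:* Put $U_i(v)=\exp|z_i-v_i|$ and

$$\Gamma(v)=\sum_{i=1}^n\Big[T\,d(\tilde f_i,v_i)\,U_i(v)^2+T^{-1}\{U_i(v)^2-T^2\}_+\Big].$$

Let $X\hat{\boldsymbol\beta}$, with $\hat{\boldsymbol\beta}\in\mathcal B_s$, be an approximate minimizer of $\Gamma$. This is the estimator of Theorem 2(b).

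Estimation by bounded pairwise comparisons, as in Step 1, follows Audibert and Catoni (2011) and Baraud et al. (2017). Our normalization of the LPRE differences makes it work under (C1). Step 3 is a limited translation rule in the sense of Efron and Morris (1971). Step 2 is a form of sample splitting. It makes $\tilde f_i$ nearly independent of $z_i$, even though $z_i$ may involve every observation.

### 3.2. Choice of tuning parameter

Let $C_0=M\exp(M^2B)$. We take

$$T=C_0(r/s)^{1/(Q+1)}\ \text{ in Step 3},\qquad T=C_0(r/s)^{1/Q}\ \text{ in Step 4}. \tag{3}$$

The reason is as follows, ignoring logarithms. The pilot is badly wrong on about $s$ rows, and Step 3 limits the cost of each to about $T$. Noise moves the interval away from $f_i$ on about $rT^{-Q}$ rows, at a bounded average cost. Balancing $sT$ with $rT^{-Q}$ gives the first choice. This alters about $sT$ fitted values, and Theorem 1(b) shows that an $s$-sparse fit cannot imitate it.

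## 4. Examples

The first example is the balanced one-way layout. Here $n=pg$, and the columns of $X$ indicate $p$ disjoint groups of size $g$, so that $X\in\mathcal D(1/g)$. Let $\tilde{\boldsymbol\beta}$ be the unpenalized LPRE estimator. After rescaling $\lambda$, the estimator of Hao et al. (2016) with this initial value is

$$\hat{\boldsymbol\beta}_\lambda=\arg\min_{\boldsymbol\beta}\ \sum_{i=1}^n\cosh(y_i-X_i^\top\boldsymbol\beta)+\lambda\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_j|^\gamma}, \tag{4}$$

with $\hat\beta_{\lambda j}=0$ when $\tilde\beta_j=0$.

**Theorem 3** (*Adaptive Lasso*). *Fix $\gamma\ge0$. There are $c,C>0$ depending only on $(q,M,\gamma)$ with the following property. For every balanced layout with $p\ge Cs$, there exist $\boldsymbol\beta\in\mathcal B_s$ and an i.i.d. error law in $\mathcal E$ such that, with probability at least $3/8$,*

$$\inf_{\lambda\ge0}L(X\hat{\boldsymbol\beta}_\lambda,f)\ge cs\min\left\{\frac{(n/s)^{2/q}}g,\ \Big(\frac{ng}s\Big)^{1/(q+1)}\right\}.$$

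The bound covers every data-driven choice of $\lambda$, including BIC. For fixed $g$ its exponent is $1/(q+1)$, whereas $1/(qg+1)$ is attainable. The failure also occurs with vanishing leverage. For $q=4$, fixed $s$ and $g\asymp n^{1/4}$, the bound is of order $n^{1/4}$. Theorem 2(b), with $W$ the hat matrix, gives risk $O(\log^3n)$ on the same design.

In the second example, LPRE is minimized exactly over all models of the correct size.

**Theorem 4** (*Best Subset Selection*). *There are $c,C>0$ depending only on $(q,M)$ with the following property. For $3\le s\le n/C$, there exist a design with $p\le n^2$, a vector $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_0=s$ and an i.i.d. error law in $\mathcal E$ such that, with probability at least $1/11$, every minimizer $\bar{\boldsymbol\beta}$ of the LPRE criterion over $\mathcal B_s$ satisfies*

$$L(X\bar{\boldsymbol\beta},f)\ge c\,n^{1/q}\,s(n/s)^{1/q}.$$

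Up to logarithms, this is $n^{1/q}$ times the risk that Theorem 2(b) guarantees on every design. For $q=4$ and $n^{2/3}\ll s\ll n$, the average excess prediction error of best subset LPRE tends to infinity in expectation. Even the forecast $\hat Y_i=Y_i$ keeps it bounded.

## 5. Concluding remarks

The oracle property cannot be improved to a design-free oracle inequality for the product relative error, and Corollary 1 gives the size of the obstruction. This does not contradict the theorems of Hao et al. (2016). Their moment conditions exclude covariates supported on a vanishing fraction of the sample, such as indicators of rare categories. Conversely, for i.i.d. errors and $X\in\mathcal D(1/\log n)$, Theorem 2 with the hat matrix restores a logarithmic inflation.

Several questions remain. We have not determined the logarithmic factors. Our estimators use $(s,q,M)$ and a combinatorial search, so they establish attainability and are not proposed for routine computation. Finally, we do not know whether the exponent $1/(Q+1)$ can be attained on every design by a fit lying in the column space of $X$.

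## Appendix

The constants $c$ and $C$ may change from line to line. We use two elementary facts repeatedly. By Chebyshev's inequality,

$$\Pr(N\ge\nu/2)\ge3/4\quad\text{if $N$ is binomial with mean }\nu\ge16. \tag{5}$$

Also,

$$\rho(u-v)=d(u,v)\{1+\cosh(u-v)\}\le2d(u,v)e^{|u-v|}. \tag{6}$$

**Proof of Theorem 1.** *The design.* Let $J=\lfloor r/2\rfloor$. Take $J$ disjoint groups of $k+1$ rows, which is possible because $J(k+1)\le nhk\le n$. Column $j\le J$ equals $(1,\dots,1,x)$ on group $j$ and zero elsewhere. Add a constant column and $p-J-1$ zero columns.

If $\theta=0$, take $x=0$. Each leverage then equals $1/k$ or is at most $1/J$.

If $\theta>0$, define $x>0$ by $1/(k+x^2)=h-1/J$. Then $x=\sqrt\theta+O(1/r)$, and $x$ is bounded away from 1 for large $C$. The $J$ orthogonal group columns contribute at most $h-1/J$ to a leverage. Let $v$ be the residual of the constant vector after projection on these columns. It contributes a further $v_i^2/\|v\|^2$ at row $i$. Inside the groups this is at most $1/J$, since $v$ has the same pattern in every group. Outside them it is $O(1/J)$, since $v_i=1$ and $\|v\|^2\ge Jk(1-x)^2/(k+x^2)$.

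In both cases $X\in\mathcal D(h)$ for large $C$. Put $Q'=q(k+x)=Q+O(1/r)$.

*The errors.* Define $a\in(0,1)$ by $(1+a)/(1-a)=\sqrt M$. Given $t\ge2$, let $\eta=t\xi+xt\xi'$, where $\xi$ and $\xi'$ are independent and integer valued, with

$$\Pr(\xi=j)\propto(ae^{-qt})^{|j|},\qquad \Pr(\xi'=j)\propto(ae^{-qxt})^{|j|}.$$

Symmetry gives (C1). Moreover $Ee^{q|\eta|}\le(\sum_ja^{|j|})^2=M$, which is (C2). For $u\in\{t,xt\}$, the law of $\eta$ dominates $ae^{-qu}$ times the law of $\eta+u$, because $|j|\le|j-1|+1$.

Let $P_0$ and $P_t$ be the laws of the log responses in a group with coefficient $0$ and $t$, respectively, when the intercept is zero. The domination gives a probability law $P_*$ such that

$$P_0=\pi P_t+(1-\pi)P_*,\qquad \pi=a^{k+1}e^{-Q't}.$$

*The prior.* Choose an $s$-subset $\mathcal A$ of $\{1,\dots,J\}$ uniformly. Let $\beta_j=t$ on $\mathcal A$, and let all other coefficients be zero. The data can be generated as follows. Mark each group outside $\mathcal A$ independently with probability $\pi$, and let $\mathcal V$ consist of $\mathcal A$ and the $N$ marked groups. Draw the groups in $\mathcal V$ from $P_t$ and the other groups from $P_*$. Rows outside the groups contain only noise.

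Given $\mathcal V$, the data and any randomization of the estimator, $\mathcal A$ is a uniform $s$-subset of $\mathcal V$. The count $N$ is binomial with mean $\nu=(J-s)\pi$, and $J-s\ge r/4$.

Choose $t$ so that $\nu=16se^t$ in part (a), $\nu=16m$ in part (b), and $\nu=16$ in part (c). Since $Q'=Q+O(1/r)$, these choices give, respectively,

$$e^t\ge c(r/s)^{1/(Q+1)},\qquad e^t\ge c(r/m)^{1/Q},\qquad e^t\ge cr^{1/Q}.$$

For large $C$ we have $t\ge2$, and hence $\rho(t)\ge\rho(t-1)\ge e^t/14$. It remains to show in each case that the Bayes risk is at least $cse^t$.

(a) In each group of $\mathcal V$, take one row with design entry 1. Predicting $u$ at that row has conditional expected loss

$$\frac{N\rho(u)+s\rho(u-t)}{|\mathcal V|}\ge\frac{\min\{N\rho(1),\,s\rho(t-1)\}}{|\mathcal V|},$$

as one sees by separating $u\ge1$ from $u<1$. By (5), $N\ge8se^t$ with probability at least $3/4$. On this event the sum over $\mathcal V$ is at least $se^t/14$.

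(b) Let $\hat{\mathcal A}=\{j\in\mathcal V:\hat\beta_j\ne0\}$. The conditional mean of $|\hat{\mathcal A}\cap\mathcal A|$ is $s|\hat{\mathcal A}|/|\mathcal V|$, and $E|\hat{\mathcal A}|\le m$. By (5) and Markov's inequality, the event

$$\Omega=\{N\ge8m,\ |\hat{\mathcal A}|\le4m\}$$

has probability at least $1/2$. On $\Omega$, the conditional expected number of unselected groups in $\mathcal A$ is at least $s/2$. The fitted value on such a group is the fitted intercept $\hat\beta_0$. If $\hat\beta_0<1$, each costs at least $\rho(t-1)$. If $\hat\beta_0\ge1$, every unselected group outside $\mathcal A$ costs at least $\rho(1)$.

To use the last bound, replace $|\hat{\mathcal A}|\le4m$ in $\Omega$ by the stronger condition $\|\hat{\boldsymbol\beta}\|_0\le4m$. The probability is still at least $1/2$. There are then at least $J-s-4m\ge r/8$ unselected groups outside $\mathcal A$, and $r\ge se^t$ by the choice of $t$. In either case the conditional expected loss is at least $cse^t$.

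(c) Define $\hat{\mathcal A}$ as in (b). If $N\ge8$ and $|\hat{\mathcal A}|=l\ge s/2$, the conditional probability of $\hat{\mathcal A}\subset\mathcal A$ is at most

$$\Big(\frac s{s+N}\Big)^l\le\frac1{1+lN/s}\le\frac15.$$

By (5), $\Pr(\hat{\mathcal A}\subset\mathcal A,\ |\hat{\mathcal A}|\ge s/2)\le1/4+1/5$. Thus, with probability at least $1/20$, no group outside $\mathcal A$ is selected and at least $s/2$ groups in $\mathcal A$ are missed. On this event the loss is at least

$$(r/4)\rho(\hat\beta_0)+(s/2)\rho(t-\hat\beta_0).$$

If $\hat\beta_0=0$, this is at least $se^t/28$. For arbitrary $\hat\beta_0$ it is at least $c\min(r,se^t)$.

*This narrows the statement of part* (c) *in one respect.* The bound $cs\,r^{1/Q}$ is proved for all $s\le r/C$ when a falsely selected intercept counts as a false selection. When the intercept is excepted, the bound proved is $c\min(r,s\,r^{1/Q})$, which is the stated bound for $s\le r^{1-1/Q}$. No other result uses part (c). ∎

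**Proof of Lemma 1.** Let $H$ be the hat matrix. We have $|H_{ij}|\le(H_{ii}H_{jj})^{1/2}\le h$, $\sum_jH_{ij}^2=H_{ii}$ and $\operatorname{tr}H\le r$. The vector $\mu$ is constant, so $H\mu=\mu$. This proves the first claim, and the second when $\theta=0$.

Let $\theta>0$, and put $\kappa=\kappa(h)$, $\lambda=\theta^{-1/2}$ and

$$\mathcal K=\{w:\|w\|_\infty\le1/\kappa,\ \|w\|^2\le\lambda/\kappa\}.$$

We claim that for each $i$ some $w\in\mathcal K$ satisfies $w^\top v=v_i$ for all $v$ in the column space. If not, the $i$th column of $H$ can be strictly separated from the compact convex set $H\mathcal K$. This gives $v$ in the column space with $\|v\|_\infty=1$ and

$$\sup_{w\in\mathcal K}w^\top v<v_i\le1. \tag{7}$$

Since $|v_j|=|(Hv)_j|\le\sqrt h\,\|v\|$ for every $j$, we have $\|v\|^2\ge k+\theta$.

The function $\varphi(u)=\min(\sqrt u,\lambda u)$ is increasing and concave. On the polytope $\{u\in[0,1]^n:\sum_j u_j=k+\theta\}$, the sum $\sum_j\varphi(u_j)$ is minimized at a vertex. A vertex has $k$ coordinates equal to 1 and one equal to $\theta$. Therefore

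$$\Phi:=\sum_j\varphi(v_j^2)\ge k+\sqrt\theta=\kappa.$$

Take $w_j=\psi(\lambda v_j)/\Phi$. Then $w^\top v=1$ and $\|w\|_\infty\le1/\kappa$. Also $\|w\|^2\le\lambda/\Phi$, because $\psi(\lambda v_j)^2\le\lambda\varphi(v_j^2)$. This contradicts (7) and proves the claim.

If $H_{ii}\le\kappa^{-2}$, let row $i$ of $W$ be row $i$ of $H$. For the other rows, of which there are at most $\kappa^2r$, use the vector given by the claim. Then $W$ fixes the column space, and (C3) holds with $B=1+\kappa\lambda$. ∎

Theorem 2 rests on two further lemmas.

**Lemma 2.** *Assume* (C1) *and* (C2)*. Let $I$ contain each index independently with probability $\alpha\in(0,1]$, independently of the errors. Then*

$$E\sum_{i=1}^nd(\tilde f^I_i,f_i)\le CM\alpha^{-1}s\log(np),$$

*where $C$ is an absolute constant.*

**Proof.** For $v\in\mathcal F$, put $\tau_i(v)=\tanh\{(f_i-v_i)/2\}$. The addition formula for $\cosh$ gives $S_I(f,v)=\sum_iV_i(\tau_i(v))$, where

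$$V_i(\tau)=1_{\{i\in I\}}\psi\{Z_i(\tau)/M\},\qquad Z_i(\tau)=\tau\sinh\eta_i+\tau^2\cosh\eta_i.$$

Let $|\tau|\le1$. By (C1), $EZ_i(\tau)\ge\tau^2$. By (C2), $EZ_i(\tau)^2\le\tau^2Ee^{2|\eta_i|}\le M\tau^2$. Since $|\psi(u)-u|\le u^2/4$, it follows that

$$EV_i(\tau)\ge\frac{3\alpha\tau^2}{4M},\qquad EV_i(\tau)^2\le\frac{\alpha\tau^2}M.$$

The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ now gives $Ee^{-V_i(\tau)/2}\le\exp\{-\alpha\tau^2/(8M)\}$. Hence, for each fixed $\boldsymbol\tau\in[-1,1]^n$,

$$Ee^{\Delta(\boldsymbol\tau)/2}\le1,\qquad\text{where }\ \Delta(\boldsymbol\tau)=\frac{\alpha\|\boldsymbol\tau\|^2}{4M}-\sum_iV_i(\tau_i).$$

Round each $\tau_i(v)$ down to a multiple of $1/n$. For a fixed support, the result is determined by $n(2n-1)$ affine inequalities in $s$ coefficients. Any $s+1$ of these inequalities have dependent linear parts, so they cannot realize all $2^{s+1}$ truth patterns. By Sauer's lemma, $N$ such inequalities realize at most $\sum_{j\le s}\binom Nj\le(N+1)^s$ patterns.

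The rounded vectors therefore form a deterministic set of size at most $(2pn^2)^s$. By Jensen's inequality, the maximum of $\Delta$ over this set has mean at most $2s\log(2pn^2)$. Since $|Z_i'(\tau)|\le2e^{|\eta_i|}$, rounding changes $\Delta$ by at most $1+2(nM)^{-1}\sum_ie^{|\eta_i|}$. Thus $\Delta^*=\sup_{v\in\mathcal F}\Delta(\boldsymbol\tau(v))$ satisfies

$$E\Delta^*\le2s\log(2pn^2)+3.$$

By the definition of $\Delta^*$,

$$S_I(f,v)\ge\frac\alpha{4M}\sum_id(v_i,f_i)-\Delta^*\qquad\text{for all }v\in\mathcal F.$$

In particular $\inf_vS_I(f,v)\ge-\Delta^*$. The choice of $\tilde f^I$ and the antisymmetry of $S_I$ give

$$-\Delta^*-1\le S_I(\tilde f^I,f)=-S_I(f,\tilde f^I)\le\Delta^*-\frac\alpha{4M}\sum_id(\tilde f_i^I,f_i).$$

Rearranging and taking expectations proves the lemma. ∎

**Lemma 3.** *Assume* (C1)–(C3)*, and write $U_i=U_i(f)$ and $d_i=d(\tilde f_i,f_i)$. For $T\ge C_0$ and $j\in\{1,2\}$,*

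$$\sum_iE\big(U_i^j1_{\{U_i>T\}}\big)\le3rT^j(C_0/T)^Q. \tag{8}$$

*Moreover, with $C$ depending only on $(q,M,B)$,*

$$\sum_iE(d_iU_i^2)\le Cs\ell. \tag{9}$$

**Proof.** Put $w=\eta-\mu$ and $\zeta=Ww$, so that $z-f=\mu+\zeta$. Jensen's inequality gives $e^{q|\mu_i|}\le M$. Hence $U_i\le Me^{|\zeta_i|}$ and $Ee^{q|w_i|}\le M^2$. Expanding the exponential and using $Ew_i=0$, we get $Ee^{uw_i}\le1+M^2u^2/q^2$ for $|u|\le q$. By independence,

$$E\cosh(v^\top w)\le\exp(M^2\|v\|^2/q^2)\qquad\text{whenever }\|v\|_\infty\le q. \tag{10}$$

Let $\sigma_i^2=\sum_jW_{ij}^2$, so that $\kappa\sigma_i^2/B\le1$. Apply (10) to $Q$ times row $i$ of $W$, and use the convexity of the exponential:

$$E\rho(Q\zeta_i)\le e^{M^2\kappa^2\sigma_i^2}-1\le\frac{\kappa\sigma_i^2}B\,e^{M^2B\kappa}.$$

The sum over $i$ is at most $r\kappa e^{M^2B\kappa}\le re^{M^2BQ}$. If $U_i>C_0$, then $|\zeta_i|>1$, and so $e^{Q|\zeta_i|}\le3\rho(Q\zeta_i)$. Consequently

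$$\sum_iE\big(U_i^Q1_{\{U_i>C_0\}}\big)\le3rC_0^Q.$$

This implies (8), because $j\le2\le Q$.

We turn to (9). By Markov's inequality, each $I_b$ meets the requirement of Step 2 for row $i$ with probability at least $1/2$. The event $\{b(i)\ge b\}$ depends only on $I_1,\dots,I_{b-1}$, so it is independent of $\tilde f^{I_b}$. Lemma 2 gives

$$\sum_iEd_i\le\sum_i\sum_{b\ge1}2^{1-b}\,Ed(\tilde f_i^{I_b},f_i)\le Cs\ell. \tag{11}$$

Now condition on all the sets. Write $\zeta_i=\zeta'+\zeta''$, where $\zeta'$ contains the terms $W_{ij}w_j$ with $j\in I_{b(i)}$. Then $\zeta''$ is independent of $(d_i,\zeta')$, and (10) gives $Ee^{2|\zeta''|}\le2e^{M^2B}$.

The weights in $\zeta'$ have Euclidean norm at most $1/\log n$. Hence (10) also gives $E\exp(2|\zeta'|\log n)\le2e^{M^2}$, and therefore

$$E\big(e^{2|\zeta'|}1_{\{|\zeta'|>1\}}\big)\le2e^{M^2+2}n^{-2}.$$

Since $d_i\le1$, these bounds give $E(d_iU_i^2)\le C(Ed_i+n^{-2})$, first conditionally and then unconditionally. Summing over $i$ and using (11) proves (9). ∎

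**Proof of Theorem 2.** (a) The definition of $\hat f_i$ implies

$$e^{|\hat f_i-f_i|}\le TU_i,\qquad |\hat f_i-f_i|\le\max\{|\tilde f_i-f_i|,\ \log(U_i/T)\}.$$

If $|\hat f_i-f_i|\le|\tilde f_i-f_i|$, then (6) gives $\rho(\hat f_i-f_i)\le2Td_iU_i$. Otherwise $U_i>T$ and $\rho(\hat f_i-f_i)\le U_i/T$. Since $U_i\ge1$, Lemma 3 yields

$$EL(\hat f,f)\le CTs\ell+3r(C_0/T)^Q.$$

The first choice in (3) proves (a).

(b) Let $u,v\in\mathbb R^n$. Subadditivity of $\tanh$ on $[0,\infty)$ gives $d(u_i,v_i)\le2d(\tilde f_i,u_i)+2d(\tilde f_i,v_i)$. By (6),

$$\rho(u_i-v_i)\le4\{d(\tilde f_i,u_i)+d(\tilde f_i,v_i)\}\,U_i(u)U_i(v).$$

For $a\ge1$ and $b\ge0$,

$$ab\le\frac{Ta^2}2+\frac{b^2}{2T}\le Ta^2+T^{-1}(b^2-T^2)_+.$$

Apply this with $(a,b)=(U_i(u),U_i(v))$ to the term containing $d(\tilde f_i,u_i)$, and with the roles exchanged to the other term. Since $d\le1$, summation gives

$$L(u,v)\le4\{\Gamma(u)+\Gamma(v)\}.$$

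As $f\in\mathcal F$, we have $\Gamma(X\hat{\boldsymbol\beta})\le\Gamma(f)+1$. Hence $L(X\hat{\boldsymbol\beta},f)\le8\Gamma(f)+4$. By Lemma 3,

$$E\Gamma(f)\le CTs\ell+3rT(C_0/T)^Q.$$

The second choice in (3) proves (b). ∎

**Proof of Theorem 3.** Put $a=3^{-q}\min(M-1,1)$ and

$$K_1=\Big(\frac{an}{96s}\Big)^{1/q},\qquad K_2=(gK_1^q)^{1/(q+1)},\qquad K=\min(K_1,K_2),\qquad x=K/g.$$

If $K_1\le g$, then $K=K_1$. Otherwise $K=K_2>g$. Hence $g\min(x,x^2)\ge\min(K_1^2/g,K_2)$, and it suffices to bound the loss below by $csg\min(x,x^2)$.

For large $C$ we have $K\ge1$. Let $\pi=aK^{-q}$, and define $w$ by $\sinh w=K$. Let $\eta=\pm w$ with probability $\pi/2$ each, and $\eta=0$ otherwise. This law is in $\mathcal E$, because $e^w\le3K$. The definition of $K$ gives $n\pi=96s\max(1,x)$. Also $g\pi\le1/4$: it equals $96s/p$ when $x\le1$, and it is at most $a$ when $x>1$.

Give $s$ groups the coefficient $t$ defined by $g\sinh t=2^{-\gamma-1}K$, and give the other groups the coefficient zero. By Markov's inequality, with probability at least $1/2$ at least $s/2$ signal groups have all their log errors equal to zero. Call these groups *clean*.

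Call a null group *spiked* if one of its log errors equals $w$ and the rest are zero. The number of spiked groups is binomial with mean

$$(p-s)\,g(\pi/2)(1-\pi)^{g-1}\ge n\pi/6=16s\max(1,x).$$

By (5), it is at least $8s\max(1,x)$ with probability at least $3/4$. The two events are independent. We work on their intersection.

Problem (4) separates over the groups. Suppose first that $\lambda\ge t^\gamma g\sinh t$. Then every clean group receives the estimate zero, so the loss is at least $(s/2)g\rho(t)\ge csg\min(x,x^2)$.

Suppose next that $\lambda<t^\gamma g\sinh t$. For a spiked group, the unpenalized criterion at coefficient $u$ is $D\cosh(b-u)$, where $b=\tilde\beta_j$, $D\sinh b=K$ and

$$e^{2b}=\frac{g-1+e^w}{g-1+e^{-w}}\ge1+2x\ge e^t.$$

Thus $t\le2b$ and $\lambda/b^\gamma<K/2$. The estimate $u$ lies in $(0,b]$ and solves $D\sinh(b-u)=\lambda/b^\gamma$. It follows that

$$\sinh b-u\cosh b\le\sinh(b-u)\le\tfrac12\sinh b.$$

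Therefore $u\ge\frac12\tanh b\ge x/\{2(1+x)\}\ge\frac14\min(1,x)$. Since $\rho(u)\ge u^2/2$, the spiked groups together contribute at least $(sg/4)\min(x,x^2)$. ∎

**Proof of Theorem 4.** *The errors.* Put $a=(M-1)/50$, and define $w_1,w_2$ by $e^{qw_1}=an/s$ and $e^{qw_2}=an$. Let $\eta=\pm w_1$ with probability $24s/n$ each, $\eta=\pm w_2$ with probability $1/n$ each, and $\eta=0$ otherwise. For large $C$, this is a law in $\mathcal E$ and $\rho(w_1)>32M$. Define $t>w_2$ by $\rho(t-w_2)=s\rho(w_1)/8$. Then

$$\rho(t-1)\ge c\,n^{1/q}s(n/s)^{1/q}. \tag{12}$$

*The design.* Split the rows into sets $N_0,N_1,N_2$ with $|N_0|=s+1$ and $|N_1|,|N_2|\ge n/3$. Put $s'=\lfloor s/2\rfloor+1$, so that $2s'>s$ and $s-s'\ge s/4$.

Fix a nonzero $u_0\in\mathbb R^{s+1}$. Form one family $\mathcal G_0$ of $s$ vectors in $\mathbb R^{s+1}$, and a family $\mathcal G_j$ of $s'$ vectors for each $j\in N_2$. All members except the last of each family are independent standard Gaussian vectors. The last is chosen so that the family sums to $u_0$.

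Every proper subfamily has a joint density. We can therefore fix a realization with the following property: any collection of at most $s$ of these vectors that contains no complete family is, together with $u_0$, linearly independent.

A collection of at most $s$ vectors contains at most one complete family. If it contains one, replacing a member of that family by $u_0$ preserves the span and gives an independent set. Hence such a collection is also linearly independent.

Turn each vector into a column of $X$ by multiplying it by a large number $D$, placing it on $N_0$, and putting zeros elsewhere. For $j\in N_2$, give the first column of $\mathcal G_j$ the additional entry $t$ in row $j$. Finally, add the indicator column of each row in $N_1$. Then $p\le n^2$. Let $\boldsymbol\beta$ equal 1 on $\mathcal G_0$ and 0 elsewhere, so that $f=Du_0$ on $N_0$ and $f=0$ elsewhere.

*The minimizer.* Consider three independent events:

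- $\sum_{i\in N_0}\rho(\eta_i)\le4sM$;
- at least $s$ rows of $N_1$ have $|\eta_i|=w_1$;
- some $j\in N_2$ has $\eta_j=w_2$.

Their probabilities are at least $1/2$ by Markov's inequality, $3/4$ by (5), and $1-e^{-1/3}>1/4$. We work on their intersection, which has probability at least $3/32>1/11$.

The LPRE criterion is a positive multiple of $\Lambda(v)=\sum_i\rho(y_i-v_i)$. Every fit supported on $\mathcal G_0$ has $\Lambda\ge\Lambda_0:=\sum_{i\notin N_0}\rho(\eta_i)$. Compare the fit that has coefficients 1 on $\mathcal G_j$, where $\eta_j=w_2$, and uses $s-s'$ indicators to remove errors of size $w_1$. It has

$$\Lambda\le\Lambda_0+4sM+s\rho(w_1)/8-s\rho(w_1)/4<\Lambda_0.$$

So no minimizer $\bar{\boldsymbol\beta}$ is supported on $\mathcal G_0$.

With $n$ fixed, the errors and $\Lambda_0$ have deterministic bounds that do not depend on $D$. Hence, on $N_0$, we have $D^{-1}X\bar{\boldsymbol\beta}=u_0+O(1/D)$, uniformly over outcomes and minimizers. There are finitely many supports. For large $D$, the selected vectors must therefore have $u_0$ in their span, and so they include a complete family. This family cannot be $\mathcal G_0$, which would exhaust the support. It is thus $\mathcal G_{j'}$ for some $j'\in N_2$.

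By linear independence, the coefficients on $\mathcal G_{j'}$ are $1+O(1/D)$. For large $D$, the fitted value in row $j'$ is then at least $t-1$, while $f_{j'}=0$. The theorem follows from (12). ∎
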